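# An elementary proof of asymptotic normality for divide-and-conquer composite quantile regression, with corrected conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiang, Hu, Yu and Qian (2018) state that a weighted average of blockwise composite quantile regression (CQR) estimators has the limiting distribution of the full-sample estimator, when the number $K$ of blocks is $o(n^{1/2}(\log\log n)^{-3/2})$ and the block sizes are of order $n$. We give a short proof of this conclusion in the wider range $K=o(n^{1/2})$. The probabilistic tools are the inequalities of Markov and Chebyshev and the central limit theorem. No Bahadur representation or uniform convergence theorem is quoted. The printed theorem omits hypotheses and is false without them. We assume that the blocks are asymptotically centered and uniformly nondegenerate. For unbounded $K$ we also assume a bounded third moment of the design and a Hölder condition of order $1/2$ on the error density at the quantiles. Counterexamples show that none of these four conditions can be deleted.

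*Keywords:* Composite quantile regression; Divide and conquer; Bahadur representation; Leave-two-out.

## 1. Introduction

When a dataset does not fit in memory, one can estimate a model on each of $K$ blocks and average the results. Averaging reduces variance but not bias. To justify it, one needs a rate for the error made in linearizing each block estimator, valid for all blocks at once. For quantile methods this is the hard step, because the score is discontinuous.

Zou and Yuan (2008) introduced composite quantile regression (CQR) and derived its normal limit for centered predictors. Zhao et al. (2014) studied a divide-and-conquer version in high dimensions. Jiang et al. (2018) weighted the block estimators by their Gram matrices. Their main result, Theorem 2.1 of that paper, says that this DC-CQR estimator loses no efficiency.

Their proof expands the loss by the identity of Knight (1998), passes to a quadratic limit by convexity, and then takes the order of the remainder from Bahadur (1966). The difficulty lies in that last citation. Bahadur (1966) and Kiefer (1967) treated sample quantiles, and He and Shao (1996) obtained sharp rates for regression with fixed designs. These are almost sure statements about one growing sample, and they do not by themselves control a growing number of blocks. Volgushev et al. (2019) gave a complete analysis of averaging for ordinary quantile regression by empirical process methods. They reach the larger range $K=o(N^{1/2}/\log N)$, where $N$ is the total sample size, for bounded i.i.d. covariates and a density with bounded derivative. See also Chen et al. (2019).

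Our proof rests on two observations. First, the score is monotone, so the estimator can be located from the score at a *fixed number* of points around its linear approximation. Second, although those points are random, they are sums of independent terms. Deleting two terms gives the mean square of the score directly.

Both observations have antecedents. Pollard (1991) and Hjort and Pollard (1993) used convexity to trap a minimizer near its linear approximation, through a supremum over a ball. Niemiro (1992) used monotone subgradients to obtain Bahadur-type rates. For sample quantiles, Ghosh (1971) combined monotonicity with a variance bound, and Duttweiler (1973) computed the mean square of the Bahadur remainder. Expanding a square and deleting the observations in each cross term is a device from the analysis of leave-one-out error estimates (Rogers and Wagner, 1978; Devroye and Wagner, 1979).

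This paper contributes the following.

(1) We prove the limit theorem from two short lemmas, under Conditions C1–C4 below and for blocks of comparable size. The argument is self-contained and removes the iterated logarithm from the restriction on $K$.

(2) We show that Conditions C1 and C2, the only regularity conditions printed by Jiang et al. (2018), do not imply their conclusion. What we prove is therefore a corrected statement, and every added condition comes with a counterexample.

Section 2 describes the estimator and states the theorem. Section 3 gives the counterexamples, and Section 4 concludes. The proof is in the Appendix and does not depend on Section 3.

## 2. Composite quantile regression

### *2.1. The CQR estimator*

Let
$$y_i=\mathbf x_i^\top\beta_0+\varepsilon_i,\qquad i=1,\dots,N,$$
where $\mathbf x_1,\mathbf x_2,\dots$ is a nonrandom sequence in $\mathbb R^p$ and the errors are i.i.d. Fix $0<\tau_1<\dots<\tau_Q<1$, let $b_{\tau_q}$ be the $\tau_q$-quantile of the errors, and put $\rho_\tau(r)=r\{\tau-I(r<0)\}$. The CQR estimator is the $\beta$-component of a minimizer of
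$$\sum_{q=1}^Q\sum_{i}\rho_{\tau_q}(y_i-b_q-\mathbf x_i^\top\beta) \tag{2.1}$$
over $(b_1,\dots,b_Q,\beta)$. Any measurable choice of minimizer is allowed. Both $p$ and $Q$ stay fixed as $N\to\infty$.

### *2.2. The DC-CQR estimator*

The procedure of Jiang et al. (2018) has three steps.

Step 2.1: Split the indices into $K$ nonrandom blocks, which may depend on $N$. Block $k$ has $n_k$ observations $(\mathbf x_{k,i},y_{k,i})$ and design matrix $\mathbf X_k$.

Step 2.2: Minimize (2.1) on block $k$ to obtain $\hat\beta_k$.

Step 2.3: With $\mathbf X$ the full design matrix, set
$$\hat\beta^{DC}=(\mathbf X^\top\mathbf X)^{-1}\sum_{k=1}^K\mathbf X_k^\top\mathbf X_k\hat\beta_k .$$

We write $n_{\min}$ and $n_{\max}$ for the smallest and largest block sizes, and
$$\bar{\mathbf x}_k=\frac1{n_k}\sum_i\mathbf x_{k,i},\qquad \tilde{\mathbf x}_{k,i}=\mathbf x_{k,i}-\bar{\mathbf x}_k,\qquad \mathbf S_k=\sum_i\tilde{\mathbf x}_{k,i}\tilde{\mathbf x}_{k,i}^\top .$$
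The symbol $|\cdot|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix.

### *2.3. Asymptotic normality*

The first two conditions are those of Jiang et al. (2018).

**C1.** $N^{-1}\mathbf X^\top\mathbf X$ converges to a positive definite matrix $\mathbf C$.

**C2.** The errors have distribution function $F$ and a density $f$ that is continuous and positive at each $b_{\tau_q}$.

The next two are the correction. Condition C4 is used only when $K$ is unbounded.

**C3.** (a) $\max_k|\bar{\mathbf x}_k|\to0$. (b) For large $N$, the eigenvalues of $\mathbf S_k/n_k$ are bounded away from zero, uniformly in $k$ and $N$.

**C4.** (a) $N^{-1}\sum_{i\le N}|\mathbf x_i|^3=O(1)$. (b) $f(b_{\tau_q}+s)-f(b_{\tau_q})=O(|s|^{1/2})$ as $s\to0$, for each $q$.

**Theorem 2.1.** Assume C1–C3, $n_{\max}/n_{\min}=O(1)$ and $K=o(n_{\min}^{1/2})$. If $K$ is unbounded, assume also C4. Then
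$$\sqrt N(\hat\beta^{DC}-\beta_0)\xrightarrow{L}\mathcal N(0,\mathbf C^{-1}R_1), \tag{2.2}$$
where
$$R_1=\frac{\sum_{q,q'=1}^Q\min(\tau_q,\tau_{q'})\{1-\max(\tau_q,\tau_{q'})\}}{\{\sum_{q=1}^Q f(b_{\tau_q})\}^2}.$$

**Remark 2.1.** The estimator and the limit are those of Jiang et al. (2018). Our range of $K$ contains theirs, which is
$$K=o\big(n_{\min}^{1/2}(\log\log n_{\min})^{-3/2}\big). \tag{2.3}$$
The covariates may be unbounded, the blocks may have different covariance matrices, and the errors need no moments.

**Remark 2.2.** Most of the correction is implicit in the original proof. That proof takes the limiting Hessian of a block to be a multiple of $\mathrm{diag}(1,\mathbf C_k)$ at each quantile, with $\mathbf C_k=\lim\mathbf X_k^\top\mathbf X_k/n_k$, and then solves for the minimizer. Condition C3 is the uniform version of what these steps require. The theorem of Bahadur (1966) assumes that $F''$ is bounded near the quantile, which is stronger than C4(b). Condition C4(a) arises in passing from sample quantiles to regression.

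**Remark 2.3.** The theorem also covers i.i.d. covariates that are independent of the errors and have mean zero, nonsingular covariance and a finite third moment. Conditions C1 and C4(a) then hold almost surely. For C3, apply Chebyshev's inequality to the block averages of $\mathbf x$ and of $\mathbf x\mathbf x^\top I(|\mathbf x|\le A)$, with $A$ a large constant. Since $K/n_{\min}\to0$, a union bound gives C3 in probability. Every subsequence thus has a further subsequence along which C3 holds almost surely, and along it the proof applies conditionally on the covariates.

## 3. Examples

Each example satisfies C1, C2 and (2.3), has equal block sizes, and violates just one of the four added conditions. It suffices to refute (2.2) along a subsequence of $N$.

Take $p=Q=1$ and $\tau_1=1/2$. Let
$$\varepsilon=Z+\tfrac12|Z|^{1+\alpha},\qquad Z\sim U(-\tfrac12,\tfrac12),\qquad 0<\alpha\le\tfrac12 .$$
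This transformation of $Z$ is increasing. The error has median $0$, positive mean and density $f(s)=1+O(|s|^\alpha)$. Hence C2 holds, $R_1=1/4$, and C4(b) holds when $\alpha=1/2$.

For odd $m$, the median of $m$ errors is $T_m=Z_m+\frac12|Z_m|^{1+\alpha}$, where $Z_m$ is the median of $m$ uniform variables. The variable $Z_m$ is symmetric with variance $1/\{4(m+2)\}$, and $\sqrt mZ_m\xrightarrow{L}\mathcal N(0,1/4)$. Therefore
$$\sqrt m\,T_m\xrightarrow{L}\mathcal N(0,\tfrac14),\qquad ET_m^2=O(m^{-1}),\qquad m^{(1+\alpha)/2}ET_m\to\mu_\alpha>0, \tag{3.1}$$
the last by uniform integrability.

Suppose that the covariate takes two values $x',x''$ in a block, each an odd number of times. The fitted line then passes through the two group medians. If $T',T''$ are the medians of the errors in the two groups,
$$\hat\beta_k-\beta_0=(T'-T'')/(x'-x''). \tag{3.2}$$

### *3.1. Examples for the block conditions*

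Take $\alpha=1/2$. For C3(a), let the covariates repeat the pattern $0,1,0,-1$, so that the full design is centered and $\mathbf C=1/2$. Let $N=4m$ with $m$ odd, and $K=2$. One block receives $m$ zeros and all the values $1$, and the other receives the rest. By (3.2), $\hat\beta^{DC}-\beta_0$ is half of a signed sum of four independent copies of $T_m$. The left side of (2.2) thus tends to $\mathcal N(0,1)$, whereas $\mathbf C^{-1}R_1=1/2$.

For C3(b), let $x_i$ alternate between $1$ and $-1$ along odd $i$, and let $x_i=1/\lceil\log_2i\rceil$ for even $i$. Again $\mathbf C=1/2$. For $N=2^j$, form four blocks by splitting each half of the sample by parity. All block means tend to zero. On one block the covariate is the constant $1/j$, so every real number is a possible $\hat\beta_k$. That block has positive weight, and so $\hat\beta^{DC}$ can be given any value.

### *3.2. Example for the moment condition*

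Take $\alpha=1/2$. Let $x_i=s_j:=2j^{3/2}$ if $i=j^4$, and $x_i=0$ otherwise. Since $\sum_{j\le J}s_j^2=J^2(J+1)^2$, C1 holds with $\mathbf C=1$. Put $n=16K^3+1$ and $N=Kn$, so that exactly $2K$ covariates are nonzero. Block $k$ receives $s=s_k$, $s'=s_{K+k}$ and $n-2$ zeros. As $s<s'\asymp n^{1/2}$, C3 holds.

Let $\varepsilon'$ be the error at $s'$. For a given intercept $b$, the sum of absolute residuals is minimized only at $\beta-\beta_0=(\varepsilon'-b)/s'$. After this substitution, the absolute residual at $s$ is Lipschitz in $b$ with constant $1-s/s'<1$. The sum over the zeros increases at rate at least $1$ as $b$ leaves their median $T_{n-2}$. Hence $\hat\beta_k-\beta_0=(\varepsilon'-T_{n-2})/s'$, and
$$\sqrt N(\hat\beta^{DC}-\beta_0)=\sum_{k=1}^K w_k(\varepsilon'_k-T_{n-2,k}),\qquad w_k=\frac{\sqrt N\,(s_k^2+s_{K+k}^2)}{s_{K+k}\,\mathbf X^\top\mathbf X}\asymp K^{-1/2}.$$
The variance of this sum is bounded. Its mean is of order $K^{1/2}$, because $E\varepsilon>0$ and $ET_{n-2}\to0$. It therefore tends to infinity in probability, and C4(a) cannot be deleted.

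### *3.3. Example for the smoothness condition*

Let the covariates repeat the pattern $3,-1,-1,-1$. Use $K=\lceil m^\alpha\rceil$ consecutive blocks of size $4m$, with $m$ odd. Conditions C1–C3 and C4(a) hold. By (3.1) and (3.2), $\sqrt N(\hat\beta^{DC}-\beta_0)$ has bounded variance, and its mean is
$$\tfrac14\sqrt{4mK}\,(ET_m-ET_{3m})\to\tfrac12\mu_\alpha\big(1-3^{-(1+\alpha)/2}\big)>0 .$$
By uniform integrability it has no limit law with mean zero.

For $\alpha<1/2$, condition (2.3) holds. So C4(b) cannot be deleted, and its exponent cannot be lowered. The same calculation with $\alpha=1/2$ shows that $o(n_{\min}^{1/2})$ cannot be replaced by $O(n_{\min}^{1/2})$ in Theorem 2.1.

## 4. Conclusion

Under the conditions of Theorem 2.1, the efficiency of DC-CQR follows from monotonicity of the score and one second-moment calculation. The range $K=o(n_{\min}^{1/2})$ is sharp under these conditions. We do not claim that the exponent three in C4(a) is the smallest possible. The results of Jiang et al. (2018) on weighted and penalized CQR are not treated here.

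## Appendix

Put $f_q=f(b_{\tau_q})$, $\varphi=\sum_qf_q$ and $d=Q+p$. The letter $c$ denotes constants that depend only on $p$, $F$ and the $\tau_q$.

We use two consequences of C2. First,
$$P(|\varepsilon-b_{\tau_q}-s|\le h)\le c(h+s^2)\qquad(s\in\mathbb R,\ h\ge0). \tag{A.1}$$
For small $|s|$ and $h$ this holds because $f$ is bounded near $b_{\tau_q}$. Otherwise $h+s^2$ is bounded away from zero.

Second, for every $\kappa>0$ there is a finite $M$ such that, for all $q$,
$$|F(b_{\tau_q}+s)-\tau_q-f_qs|\le\kappa|s|+M|s|^{3/2}\qquad(s\in\mathbb R). \tag{A.2}$$
Indeed, the left side is $o(|s|)$ near zero and at most $1+f_q|s|$ everywhere. Under C4(b) it is $O(|s|^{3/2})$ near zero, so $\kappa=0$ is allowed. Fix any pair $(\kappa,M)$ satisfying (A.2).

**A single block.** Consider a block with $\mathbf S_k$ invertible, and drop the index $k$. With $\mathbf e_q$ the $q$th unit vector of $\mathbb R^Q$, define in $\mathbb R^d$
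$$\mathbf a_{iq}=\begin{pmatrix}(nf_q)^{-1/2}\mathbf e_q\\ (\varphi\mathbf S)^{-1/2}\tilde{\mathbf x}_i\end{pmatrix},\qquad 
\mathbf u=\begin{pmatrix}\big[(nf_q)^{1/2}\{b_q-b_{\tau_q}+\bar{\mathbf x}^\top(\beta-\beta_0)\}\big]_{q\le Q}\\ (\varphi\mathbf S)^{1/2}(\beta-\beta_0)\end{pmatrix},$$
and let $\ell_i=\sum_q|\mathbf a_{iq}|$. Since $\sum_i\tilde{\mathbf x}_i=0$,
$$\sum_{i,q}f_q\mathbf a_{iq}\mathbf a_{iq}^\top=\mathbf I_d,\qquad\text{and taking traces gives}\qquad\sum_i\ell_i^2\le c. \tag{A.3}$$

In these coordinates (2.1) is the convex function $L(\mathbf u)=\sum_{i,q}\rho_{\tau_q}(\varepsilon_i-b_{\tau_q}-\mathbf a_{iq}^\top\mathbf u)$. Let $\hat{\mathbf u}$ be the chosen minimizer. A subgradient of $L$ at $\mathbf u$ is the score
$$G(\mathbf u)=\sum_ig_i(\mathbf u),\qquad g_i(\mathbf u)=\sum_q\mathbf a_{iq}\{I(\varepsilon_i\le b_{\tau_q}+\mathbf a_{iq}^\top\mathbf u)-\tau_q\}.$$
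The vectors $g_i(0)$ are independent, have mean zero and satisfy $|g_i(0)|\le\ell_i$. The linear approximation to $\hat{\mathbf u}$ is $\mathbf U=-G(0)$.

**Lemma A.1.** Let $t>0$. Suppose that $|G(\mathbf U+\mathbf v)-\mathbf v|\le t/(2\sqrt d)$ for the $2d$ vectors $\mathbf v$ of length $t$ on the coordinate axes. Then $|\hat{\mathbf u}-\mathbf U|\le3\sqrt d\,t$.

**Proof.** Put $\mathbf r=\hat{\mathbf u}-\mathbf U$. One of these vectors satisfies $\mathbf v^\top\mathbf r\ge t|\mathbf r|/\sqrt d$. For that vector, the subgradient inequality gives
$$0\le L(\mathbf U+\mathbf v)-L(\hat{\mathbf u})\le G(\mathbf U+\mathbf v)^\top(\mathbf v-\mathbf r)\le t^2-\frac{t|\mathbf r|}{\sqrt d}+\frac{t(t+|\mathbf r|)}{2\sqrt d}\le\frac{3t^2}2-\frac{t|\mathbf r|}{2\sqrt d}.\qquad\square$$

**Lemma A.2.** Let $\delta=\kappa^2+(1+M^2)\sum_i\ell_i^3$. For every nonrandom $\mathbf v$ with $|\mathbf v|\le1$,
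$$E|G(\mathbf U+\mathbf v)-\mathbf v|^2\le c\,\delta .$$

**Proof.** Put $\mathbf W=\mathbf U+\mathbf v$ and
$$\xi_i(\mathbf u)=g_i(\mathbf u)-g_i(0)-\sum_qf_q\mathbf a_{iq}\mathbf a_{iq}^\top\mathbf u .$$
By (A.3), $G(\mathbf W)-\mathbf v=\sum_i\xi_i(\mathbf W)$.

An indicator changes only when its threshold crosses $\varepsilon_i$. So, whenever $|\mathbf w-\mathbf u|\le h$,
$$|\xi_i(\mathbf w)-\xi_i(\mathbf u)|\le D_i(\mathbf u,h):=\ell_i\sum_q\big\{I(|\varepsilon_i-b_{\tau_q}-\mathbf a_{iq}^\top\mathbf u|\le\ell_ih)+f_q\ell_ih\big\}.$$
In particular $|\xi_i(\mathbf w)|\le D_i(0,h)$ for $|\mathbf w|\le h$, since $\xi_i(0)=0$. For nonrandom $\mathbf u$ and $h$, (A.1) and $\ell_i\le c$ give
$$ED_i(\mathbf u,h)\le c\ell_i^2(h+\ell_i|\mathbf u|^2),\qquad E|\xi_i(\mathbf u)|\le c\ell_i^2|\mathbf u|,\qquad ED_i(0,h)^2\le c\ell_i^3(1+h)^2, \tag{A.4}$$
while (A.2) gives
$$|E\xi_i(\mathbf u)|\le m_i(1+|\mathbf u|)^2,\qquad m_i:=\kappa\ell_i^2+M\ell_i^{5/2}. \tag{A.5}$$

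Fix indices $i$ and $j$, possibly equal, and delete them from $\mathbf W$:
$$\mathbf V=\mathbf v-\sum_{l\notin\{i,j\}}g_l(0),\qquad h=\ell_i+\ell_j\le c .$$
Then $|\mathbf W-\mathbf V|\le h$, and $\mathbf V$ is independent of $(\varepsilon_i,\varepsilon_j)$. In the expansion of $E|\mathbf V-\mathbf v|^4$ only terms with paired indices survive. This moment is therefore at most $3(\sum_l\ell_l^2)^2$, and $E(1+|\mathbf V|)^4\le c$.

If $i=j$, conditioning on $\mathbf V$ and using (A.4) gives
$$E|\xi_i(\mathbf W)|^2\le ED_i(0,|\mathbf V|+h)^2\le c\ell_i^3 .$$

If $i\ne j$, write $D_i=D_i(\mathbf V,h)$ and $D_j=D_j(\mathbf V,h)$. Then
$$\xi_i(\mathbf W)^\top\xi_j(\mathbf W)\le\xi_i(\mathbf V)^\top\xi_j(\mathbf V)+|\xi_i(\mathbf V)|D_j+D_i|\xi_j(\mathbf V)|+D_iD_j .$$
Given $\mathbf V$, the two factors in each product on the right are independent. By (A.4), (A.5) and $\ell_i,\ell_j\le h\le c$, the conditional mean of the right side is at most $c(m_im_j+\ell_i^2\ell_j^2h)(1+|\mathbf V|)^4$.

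Taking expectations and summing over $i$ and $j$,
$$E\Big|\sum_i\xi_i(\mathbf W)\Big|^2\le c\Big\{\sum_i\ell_i^3+\Big(\sum_im_i\Big)^2+\sum_i\ell_i^3\sum_j\ell_j^2\Big\}\le c\,\delta .$$
The last step uses (A.3) and $(\sum_i\ell_i^{5/2})^2\le\sum_i\ell_i^2\sum_i\ell_i^3$. $\square$

**Proof of Theorem 2.1.** Restore the index $k$, and put $\mathbf r_k=\hat{\mathbf u}_k-\mathbf U_k$. The two lemmas and Chebyshev's inequality, applied at $2d$ points, give
$$P(|\mathbf r_k|>t)\le c\delta_k/t^2\quad(0<t\le1),\qquad E\min(|\mathbf r_k|,1)\le\int_0^1\min(1,c\delta_k/t^2)\,dt\le c\,\delta_k^{1/2}. \tag{A.6}$$

Let $\Lambda=\sum_{k,i}\ell_{k,i}^3$ and $\Delta=\sum_k\delta_k=K\kappa^2+(1+M^2)\Lambda$. We first check that $\Lambda\to0$. By C3, $\ell_{k,i}=O\{n_k^{-1/2}(1+|\mathbf x_{k,i}|)\}$ uniformly in $k$ and $i$. Under C4(a),
$$\Lambda=O(Nn_{\min}^{-3/2})=O(Kn_{\min}^{-1/2})\to0 .$$
If instead $K$ is bounded, then $n_{\min}\asymp N$. The convergence of $N^{-1}\sum_{i\le N}|\mathbf x_i|^2$ in C1 forces $\max_{i\le N}|\mathbf x_i|^2=o(N)$. So $\Lambda\le cK\max_{k,i}\ell_{k,i}\to0$ by (A.3).

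Define the $p\times d$ matrices $\mathbf B_k=N^{-1/2}\mathbf X_k^\top\mathbf X_k\,\big(\mathbf 0_{p\times Q},\ (\varphi\mathbf S_k)^{-1/2}\big)$. By the definition of $\hat\beta^{DC}$,
$$\frac{\mathbf X^\top\mathbf X}N\,\sqrt N(\hat\beta^{DC}-\beta_0)=\sum_k\mathbf B_k\mathbf U_k+\sum_k\mathbf B_k\mathbf r_k . \tag{A.7}$$
Since $\mathbf X_k^\top\mathbf X_k=\mathbf S_k+n_k\bar{\mathbf x}_k\bar{\mathbf x}_k^\top$, Conditions C1 and C3 give
$$\mathbf C_N:=\frac1N\sum_k\mathbf X_k^\top\mathbf X_k\mathbf S_k^{-1}\mathbf X_k^\top\mathbf X_k=\frac{\mathbf X^\top\mathbf X}N+\sum_k\frac{n_k}N\big(1+n_k\bar{\mathbf x}_k^\top\mathbf S_k^{-1}\bar{\mathbf x}_k\big)\bar{\mathbf x}_k\bar{\mathbf x}_k^\top\to\mathbf C .$$
In particular $\sum_k|\mathbf B_k|^2=\varphi^{-1}\operatorname{tr}\mathbf C_N=O(1)$.

Consider the second sum in (A.7). For $\gamma>0$, (A.6) and the Markov and Cauchy–Schwarz inequalities yield
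$$P\Big(\Big|\sum_k\mathbf B_k\mathbf r_k\Big|>\gamma\Big)\le\sum_kP(|\mathbf r_k|>1)+\frac1\gamma\sum_k|\mathbf B_k|\,E\min(|\mathbf r_k|,1)\le c\Delta+\frac c\gamma\Big(\Delta\sum_k|\mathbf B_k|^2\Big)^{1/2}.$$
Under C4 we take $\kappa=0$, so that $\Delta\to0$. For bounded $K$ we have $\limsup\Delta\le\kappa^2\sup K$, with $\kappa>0$ arbitrary. In both cases the second sum tends to zero in probability.

The first sum in (A.7) equals
$$N^{-1/2}\sum_{k,i}\mathbf X_k^\top\mathbf X_k\mathbf S_k^{-1}\tilde{\mathbf x}_{k,i}\,\eta_{k,i},\qquad \eta_{k,i}=\varphi^{-1}\sum_q\{\tau_q-I(\varepsilon_{k,i}\le b_{\tau_q})\}.$$
The $\eta_{k,i}$ are i.i.d. with mean zero and variance $R_1$, so this sum has covariance $R_1\mathbf C_N\to R_1\mathbf C$. Its summands are $-\mathbf B_kg_{k,i}(0)$, of norm at most $|\mathbf B_k|\ell_{k,i}=O(\Lambda^{1/3})\to0$ uniformly. By Lindeberg's theorem it converges in law to $\mathcal N(0,R_1\mathbf C)$. Now (A.7), C1 and Slutsky's lemma give (2.2). $\square$
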